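# Unbiased and Positive Semidefinite Covariance Estimators for Multi-Fidelity Sampling: Construction and Minimax Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear multi-fidelity estimators of a covariance matrix are unbiased but can be indefinite, and the known remedies give up unbiasedness. We construct an estimator that is exactly unbiased and always positive semidefinite, and we determine what the two properties cost together. Under fourth-moment assumptions alone, the minimax mean squared error is that of the linear multilevel estimator plus one term. This term measures the part of the output that lies outside a subspace whose dimension is proportional to the number of high-fidelity runs. For $D$ outputs and a fixed number of models, order $D$ high-fidelity runs recover the full multi-fidelity error rate. With fewer than $D/2$ runs, even exact low-fidelity models cannot improve the worst-case order of Monte Carlo. The bounds hold for any number of models, with at most a logarithmic gap in the subspace dimension. We also show that a multi-output, multi-statistic approximate control variate estimator can be made to respect a convex constraint on its own samples, without bias and without changing its asymptotic covariance. For Sobol main effects, no nonnegative unbiased estimator exists at any fixed budget.

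## 1. Introduction

Multi-fidelity sampling reduces the variance of a Monte Carlo (MC) estimator by combining a few runs of an expensive model with many runs of cheap ones. Multilevel MC (MLMC) [13], multi-fidelity MC [24], approximate control variates (ACV) [14] and multilevel best linear unbiased estimators [27] share one guarantee: a poor low-fidelity model cannot bias the answer. These methods have been extended to variances and covariances [7, 10, 25, 28]. Dixon, Warner, Bomarito and Gorodetsky [12] derived the covariances needed to estimate a mean vector and a full covariance matrix together, and used them to build the multi-output ACV (MOACV) estimator.

All of these estimators subtract one sample covariance from another, so the result may have negative eigenvalues. It is then unsuitable as the covariance of a Gaussian prior or a Kalman filter. In [12], negative variances are set to zero and the loss of definiteness is left for future work. Hoel, Law and Tempone [18] remove negative eigenvalues and ask for multilevel estimators that preserve positivity without this step. Maurais, Alsup, Peherstorfer and Marzouk obtain positive definite estimators from the log-Euclidean geometry [22] and from manifold regression [23]. Aretz and Willcox [2] replace negative eigenvalues with high-fidelity estimates. None of these remedies retains exact unbiasedness, and recent matrix-weighted estimators such as [9] remain linear.

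This leaves a basic question. The high-fidelity sample covariance is both unbiased and positive semidefinite (PSD). Can an estimator keep both properties and still achieve multi-fidelity variance reduction? There is reason for doubt, since Hoeffding [17] and Jacob and Thiery [19] show in other settings that unbiasedness and range constraints can be incompatible. The number of outputs also matters. Balanced sampling [11] keeps weights nonnegative, but balancing every entry of a $D\times D$ matrix takes order $D^2$ high-fidelity runs in general.

This paper makes three contributions. First, Proposition 3.4 gives an unbiased PSD estimator for any number of models. It needs no pilot statistics, and its error bound is non-asymptotic and independent of the output dimension. To our knowledge, it is the first covariance matrix estimator with both properties that attains the multilevel error rate.

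Second, we prove lower bounds for all estimators, including nonlinear and adaptive ones. Together with the construction they give our main result, Theorem 3.1. Either property alone is free, while the two together require a number of high-fidelity runs proportional to the effective number of outputs.

Finally, we treat the other estimators of [12]. Proposition 3.5 makes MOACV estimators feasible without bias, while their covariance formulas remain valid to leading order. Proposition 5.2 shows that this is impossible for main effect variances.

Several tools are adapted from elsewhere. Our selection of inputs is a randomized version of the discrepancy walk of Lau, Wang and Zhou [20], which builds on linear-size spectral sparsification [6, 26]. The randomization follows [5, 21]. Computing coefficients from independent samples to avoid bias is the splitting idea of [3]. The new step is to use an independent high-fidelity sample as a semidefinite reserve that absorbs a mean-zero correction.

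Section 2 gives background, and Section 3 states the main result and constructs the estimators. Section 4 gives the examples behind the lower bounds. Section 5 treats multilevel hierarchies and sensitivity analysis. Longer proofs are in the appendices.

## 2. Background

This section fixes notation and recalls the linear estimators.

### 2.1. Notation

We write $|x|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The relation $A\preceq B$ means that $B-A$ is PSD. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\asymp$ hide such constants.

An ensemble consists of a high-fidelity model $f_0$ and $K\ge1$ low-fidelity models $f_1,\dots,f_K$. Each maps a random input $z$ to $\mathbb R^D$ and is square integrable. The target is $V=\operatorname{Var}[f_0(z)]$. For a function $g$, define
$$\nu(g)=\big(\mathbb E|g(z)-\mathbb Eg(z)|^4\big)^{1/4},\qquad d_r(g)=\min_{\operatorname{rank}P\le r}\nu\big((I-P)g\big),$$
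where $P$ ranges over orthogonal projectors. The width $d_r(g)$ is the variability left after the best $r$ output directions are removed.

### 2.2. Monte Carlo Estimators

A *pair* $\omega=(z,z')$ consists of two independent inputs. Put
$$\phi_k(\omega)=\big(f_k(z)-f_k(z')\big)/\sqrt2 .$$
Then $\mathbb E[\phi_0\phi_0^T]=V$ and $\|\phi_0\|_{L^4}\le\sqrt2\,\nu(f_0)$. The same inequality holds with $f_0-f_k$ or $(I-P)f_0$ in place of $f_0$.

Let $S_k(n)$ be the average of $\phi_k\phi_k^T$ over the first $n$ of a sequence of independent pairs. The MC estimator $S_0(n)$ is unbiased and PSD. Its mean squared error (MSE) in the Frobenius norm is at most $4\nu(f_0)^4/n$.

### 2.3. Multi-Output Approximate Control Variates

Let $Q_k(\mathcal Z)$ be an unbiased estimator of a vector of statistics of $f_k$, computed on a set $\mathcal Z$ of independent inputs. The MOACV estimator [12] with matrix weights $\alpha_k$ is
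$$\tilde Q=Q_0(\mathcal Z_0)+\sum_{k=1}^K\alpha_k\big(Q_k(\mathcal Z_k^*)-Q_k(\mathcal Z_k)\big).\tag{2.1}$$
For the covariance, nested samples and unit weights give
$$T_{\rm lin}=S_0(n_0)+\sum_{k=1}^K\big(S_k(n_k)-S_k(n_{k-1})\big),\qquad n_0\le\dots\le n_K.$$
Its error is a sum of uncorrelated terms:
$$T_{\rm lin}-V=\big[S_0(n_K)-V\big]+\sum_{k=1}^K\big[(S_0-S_k)(n_{k-1})-(S_0-S_k)(n_k)\big].$$
We will repeatedly use
$$\|yy^T-uu^T\|_F\le(|y|+|u|)\,|y-u|.\tag{2.2}$$
If $\nu(f_0)\le\sigma$ and $\nu(f_0-f_k)\le\delta_k\le\sigma$, then (2.2) and the Cauchy–Schwarz inequality give
$$\mathbb E\|T_{\rm lin}-V\|_F^2\lesssim\frac{\sigma^4}{n_K}+\sigma^2\sum_{k=1}^K\frac{\delta_k^2}{n_{k-1}}.\tag{2.3}$$

## 3. Unbiased Semidefinite Estimators

Section 3.1 states the main result. Section 3.2 constructs the estimator that attains its upper bound. Section 3.3 gives a simpler estimator for sample sets fixed in advance.

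### 3.1. Setup and Summary

An *estimator with budget* $(N_0,\dots,N_K)$ is a measurable, possibly randomized procedure that evaluates each $f_k$ at most $N_k$ times and returns a symmetric matrix $T$. It may know the input law and choose its inputs adaptively. It is *unbiased* if $\mathbb ET=V$ for every ensemble. It is *PSD* if $T\succeq0$ almost surely for every ensemble. As in ACV, these guarantees must hold however poor the low-fidelity models are.

Accuracy is measured over a class of ensembles. Fix numbers
$$0\le\delta_1\le\dots\le\delta_K\le\delta_{K+1}=\sigma,\qquad\sigma=\tau_0\ge\tau_1\ge\cdots,\qquad\tau_r=0\ \text{ for }r\ge D.$$
Let $\mathcal E$ contain the ensembles with
$$\nu(f_0)\le\sigma,\qquad\nu(f_0-f_k)\le\delta_k\ \ (1\le k\le K),\qquad d_r(f_0)\le\tau_r\ \ (r\ge0).$$
Define
$$R_{\rm lin}=\sigma^2\sum_{k=1}^{K+1}\frac{\delta_k^2}{N_{k-1}},\qquad R_+=\inf_{T\text{ unbiased and PSD}}\ \sup_{\mathcal E}\ \mathbb E\|T-V\|_F^2 .$$

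**Theorem 3.1 (Minimax Cost of Unbiasedness and Semidefiniteness).** *Let $z$ be uniform on $[0,1]^2$. Suppose $N_0\ge2$ and $N_k\ge2N_{k-1}$ for $1\le k\le K$, and put $L=\min\{K,\log_2N_0\}$.*

*(a) The minimax MSE over $\mathcal E$ is of order $R_{\rm lin}$ among all estimators, among unbiased estimators, and among PSD estimators.*

*(b) Among estimators with both properties,*
$$c\left(R_{\rm lin}+\frac{\sigma^2\,\tau_{2N_0}^2}{N_0}\right)\ \le\ R_+\ \le\ C\left(R_{\rm lin}+\frac{\sigma^2\,\tau_{\lfloor cN_0/L\rfloor}^2}{N_0}\right).$$
*The upper bound is attained by an estimator that does not depend on $\sigma$, $\delta$ or $\tau$.*

*(c) Suppose $\tau_r=\sigma(1+r)^{-\beta}$ for $r<D$, where $\beta>0$ and $D>2N_0$. Then*
$$R_+\asymp R_{\rm lin}+\sigma^4N_0^{-1-2\beta},$$
*with constants that depend only on $\beta$.*

*All upper bounds hold for every input law.*

The choice $\tau_r=\sigma$ for $r<D$ imposes no structure on the outputs. Part (b) then gives a threshold:
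$$R_+\asymp\frac{\sigma^4}{N_0}\quad\text{if }N_0<\frac D2,\qquad\qquad R_+\asymp R_{\rm lin}\quad\text{if }N_0\ge CD\min\{K,\log_22D\}.\tag{3.1}$$
The first statement holds even when $\delta_1=\dots=\delta_K=0$. The number of runs in the second does not depend on the condition number of $V$ or on the amount of variance reduction.

**Table 1.** Summary of the estimators.

| Estimator | High-fidelity inputs | Unbiased | PSD | Error |
|---|---|---|---|---|
| Linear | independent | yes | no | order $R_{\rm lin}$ |
| Linear, eigenvalues clipped | independent | no | yes | order $R_{\rm lin}$ |
| Proposition 3.4 | selected | yes | yes | Theorem 3.1(b), (c) |
| Proposition 3.5 | independent | yes | yes | asymptotically that of MOACV, if $V\succ0$ |

### 3.2. Covariance Estimation with Selected Inputs

The construction has two ingredients. The first reduces a weighted sample without bias, while controlling its second moment in every realization.

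**Proposition 3.2 (Unbiased Spectral Thinning).** *There is a universal integer $\kappa$ with the following property. Let $w$ be a probability vector on a finite set, let $\lambda_i>0$, and let the vectors $x_i\in\mathbb R^D$ span a space of dimension at most $r$. Write $X(p)=\sum_ip_ix_ix_i^T$. For an integer $n\ge16\kappa^2\max\{r,1\}$, put*
$$\varepsilon=\kappa\sqrt{r/n}\ \text{ if }n<128r^2,\qquad\varepsilon=0\ \text{ otherwise},$$
*so that $\varepsilon\le1/4$. Then there is a random probability vector $p$, taking finitely many values, such that:*

*(i) $\mathbb Ep=w$, and $p$ is always supported on at most $n$ points of the support of $w$.*

*(ii) Always $(1-\varepsilon)X(w)\preceq X(p)\preceq(1+\varepsilon)X(w)$.*

*(iii) For all fixed matrices $G_i$,*
$$\mathbb E\Big\|\sum_i(p_i-w_i)G_i\Big\|_F^2\le\frac{256}{n}\Big(\sum_iw_i\lambda_i\Big)\sum_i\frac{w_i\|G_i\|_F^2}{\lambda_i}.$$

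The proof is in Appendices A and B.

The second ingredient shrinks low-fidelity outputs until a high-fidelity sample dominates them. It is a matrix analogue of the fact that Wasserstein projections in the convex order are given by contractions [1, 15].

**Proposition 3.3 (Shrinkage under a Semidefinite Bound).** *For any $A,B\in\mathbb R^{D\times m}$, there is a symmetric matrix $M$ with*
$$0\preceq M\preceq I,\qquad MAA^TM\preceq BB^T,\qquad\|A-MA\|_F\le\|A-B\|_F .$$

*Proof.* For $t>0$, minimize $\|Z-A\|_F^2$ subject to $ZZ^T\preceq BB^T+tI$. This is a convex program, and $Z=0$ is strictly feasible. Hence there is a multiplier $\Lambda\succeq0$ for which the minimizer satisfies $Z-A+\Lambda Z=0$. Thus $Z=M_tA$, where $M_t=(I+\Lambda)^{-1}$ lies between $0$ and $I$. Since $B$ is feasible, $\|A-M_tA\|_F\le\|A-B\|_F$. Any limit point of $M_t$ as $t\to0$ has the three properties. ∎

> **Required Quantities for Covariance Estimation.** The estimator requires positive integers $n_0,\dots,n_K$ and ranks $r_1,\dots,r_K\ge0$ with $n_{k-1}\ge16\kappa^2\max\{r_k,1\}$. It requires no model covariances.

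Draw $n_K$ independent pairs $\omega_i$, and let $w^K$ be the uniform weights on them. Write $y_i=\phi_0(\omega_i)$ and $Y(p)=\sum_ip_iy_iy_i^T$. Computing $Y(p)$ takes high-fidelity runs only on the support of $p$. For $k=K,\dots,1$, put $w=w^k$ and perform three steps.

1. **Compress.** Evaluate $u_i=\phi_k(\omega_i)$ on the support of $w$. Let $P$ project onto the leading $\min\{r_k,D\}$ eigenvectors of $\sum_iw_iu_iu_i^T$. Put
$$x_i=Pu_i,\qquad\rho^2=\sum_iw_i|u_i|^2,\qquad\lambda_i=1+|u_i|^2/\rho^2,$$
with $\lambda_i=1$ if $\rho=0$.

2. **Thin.** Draw $w^{k-1}$ from Proposition 3.2 with $r=r_k$ and $n=n_{k-1}$. Let $\varepsilon_k$ be its tolerance, and put $\eta_k=4\varepsilon_k\le1$.

3. **Correct.** If $\varepsilon_k=0$, put $\Gamma_k=U_k=0$. Otherwise call level $k$ *active*. Draw two more thinnings $a,b$ of $w$ with $n=16\kappa^2r_k$, independently of each other and of $w^{k-1}$. Evaluate $y_i$ on their supports. Obtain $M_a$ from Proposition 3.3, where $A$ has columns $\sqrt{a_i}\,x_i$ and $B$ has columns $\sqrt{a_i}\,y_i$. Define $M_b$ likewise, and put
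$$\Gamma_k=M_a\big(X(w)-X(w^{k-1})\big)M_a,$$
$$U_k=\tfrac12\Big[Y(a)+M_b\big(X(w)-X(a)\big)M_b\Big]+\tfrac12\Big[Y(b)+M_a\big(X(w)-X(b)\big)M_a\Big].$$

Ties are broken by fixed measurable rules. The estimator is $T_K$, defined by
$$T_0=Y(w^0),\qquad T_k=(1-\eta_k)(T_{k-1}+\Gamma_k)+\eta_kU_k.\tag{3.2}$$
Here $\Gamma_k$ is the control variate of level $k$, and $U_k$ is the reserve that absorbs its negative part. The reserve needs variance reduction too, so each of its two halves absorbs the correction of the other.

**Proposition 3.4 (Unbiased PSD Covariance Estimator).** *The estimator $T_K$ is unbiased and PSD. It uses at most $2n_k$ runs of $f_k$ for $k\ge1$, and at most*
$$2n_0+64\kappa^2\sum_{k\ \rm active}r_k$$
*runs of $f_0$. For every ensemble in $\mathcal E$,*
$$\mathbb E\|T_K-V\|_F^2\lesssim\frac{\sigma^4}{n_K}+\sigma^2\sum_{k=1}^K\frac{\delta_k^2+\tau_{r_k}^2}{n_{k-1}}.\tag{3.3}$$

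*Proof.* The counts follow from Proposition 3.2(i). On an active level, both $X(a)$ and $X(b)$ lie between $\frac34X(w)$ and $\frac54X(w)$. Since $M_aX(a)M_a\preceq Y(a)$, we have $M_aX(w)M_a\preceq\frac43Y(a)$. Therefore
$$M_a\big(X(w)-X(b)\big)M_a\succeq-\tfrac13Y(a),\qquad\Gamma_k\succeq-\tfrac43\varepsilon_kY(a).$$
The first inequality also holds with $a$ and $b$ exchanged. It follows that $U_k\succeq\frac13(Y(a)+Y(b))$, and hence $\Gamma_k\succeq-\eta_kU_k$. Thus
$$T_k\succeq(1-\eta_k)T_{k-1}+\eta_k^2U_k,$$
and $T_K\succeq0$ by induction. Unbiasedness and (3.3) are proved in Appendix C. ∎

The supports of $w^0,\dots,w^K$ are nested. Hence $f_k$ may be replaced, at no extra cost, by any fixed function of $f_k,\dots,f_K$. In particular, a matrix combination fitted in a pilot study can exploit correlations between outputs, as in [12].

### 3.3. Multi-Statistic Estimation with Fixed Sample Sets

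The reserve idea also applies directly to (2.1). Suppose each $Q_k$ is a U-statistic with a square-integrable kernel, and the kernel of $Q_0$ takes values in a closed convex set $\mathcal C$. Put $\theta=\mathbb EQ_0$. For the joint mean and covariance estimator of [12], $\mathcal C$ is the product of $\mathbb R^D$ and the PSD cone, and $\theta$ is interior when $V\succ0$.

> **Required Quantities for Multi-Statistic Estimation.** The estimator requires fixed weights $\alpha_k$. Every sample set in (2.1) must be a union of blocks from one family of disjoint blocks. Each block has $m$ inputs, where $m$ is at least the degree of every kernel, and $\mathcal Z_0$ contains $J\ge3$ blocks.

Any sample allocation takes this form after scaling. For $1\le k\le K$ and blocks $\mathcal A\subset\mathcal Z_k^*$, $\mathcal B\subset\mathcal Z_k$, $\mathcal H\subset\mathcal Z_0$, define
$$\Delta=\frac{KJ}{J_{\mathcal{AB}}}\,\alpha_k\big(Q_k(\mathcal A)-Q_k(\mathcal B)\big)\,\mathbf 1\{\mathcal H\ne\mathcal A,\ \mathcal H\ne\mathcal B\}.$$
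Here $J_{\mathcal{AB}}\ge1$ counts the blocks of $\mathcal Z_0$ other than $\mathcal A$ and $\mathcal B$. Let $\operatorname{avg}$ denote the uniform average over $(\mathcal A,\mathcal B,\mathcal H)$ and then over $k$. The estimator is
$$Q^+=\operatorname{avg}\Big[Q_0(\mathcal H)+\Delta\,\mathbf 1\big\{Q_0(\mathcal H)+\Delta\in\mathcal C\text{ and }Q_0(\mathcal H)-\Delta\in\mathcal C\big\}\Big].$$

**Proposition 3.5 (Feasible MOACV Estimator).** *Always $Q^+\in\mathcal C$, and $\mathbb EQ^+=\theta$. If $\theta$ is interior to $\mathcal C$ and $m\to\infty$ with the block pattern fixed, then $\mathbb E|Q^+-\tilde Q|^2=o(1/m)$. In particular, $\operatorname{Var}[Q^+]=\operatorname{Var}[\tilde Q]+o(1/m)$.*

*Proof.* Every averaged term lies in $\mathcal C$, so $Q^+$ does. When $\mathcal H\ne\mathcal A,\mathcal B$, exchanging the inputs of $\mathcal A$ and $\mathcal B$ preserves their joint law, $Q_0(\mathcal H)$ and the indicator, and it reverses the sign of $\Delta$. Each correction therefore has mean zero.

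Let $\bar Q=\operatorname{avg}[Q_0(\mathcal H)+\Delta]$. This is (2.1) with each U-statistic replaced by the average of its values on the blocks. The two versions have the same linear term in Hoeffding's decomposition, and the remainders have second moment $O(m^{-2})$ [16]. Hence $\mathbb E|\bar Q-\tilde Q|^2=O(m^{-2})$.

The same decomposition shows that $\sqrt m\,\Delta$ converges in distribution together with its second moment. Thus $m|\Delta|^2$ is uniformly integrable. Since $Q_0(\mathcal H)\to\theta$ and $\Delta\to0$ in probability, the indicator vanishes with probability tending to zero. It follows that $m\,\mathbb E|Q^+-\bar Q|^2\to0$. ∎

## 4. Synthetic Examples and Lower Bounds

This section gives the ensembles behind the lower bounds. Throughout, $z=(z_1,z_2)$ is uniform on $[0,1]^2$, and $\chi(z)$ equals $1$ if $z_1\le\frac12$ and $-1$ otherwise.

### 4.1. Number of Outputs

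An unbiased PSD estimator cannot report variance in a direction that only the low-fidelity models have displayed. The argument is of the kind used for scalar estimators in [17, 19].

**Proposition 4.1 (Range of an Unbiased PSD Estimator).** *Let $T$ be unbiased and PSD, and let $f_0$ take finitely many values. Almost surely, the range of $T$ lies in the span of the differences of the observed high-fidelity outputs.*

*Proof.* Fix a set $\mathcal U$ of values of $f_0$, and let $\Omega_{\mathcal U}$ be the event that the set of observed values equals $\mathcal U$. Let $\tilde f_0$ equal $f_0$ wherever $f_0\in\mathcal U$, and a fixed element of $\mathcal U$ elsewhere. If $\mathcal U$ is empty, take $\tilde f_0=0$. Leave the other models unchanged. With the same random seed, the runs on the two ensembles coincide on $\Omega_{\mathcal U}$.

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(\mathcal U-\mathcal U)$. Then $\Pi\tilde f_0$ is constant. On the modified ensemble, $\Pi T\Pi$ is therefore PSD with mean zero, so it vanishes almost surely. Since $T\succeq0$, this gives $T\Pi=0$. The same then holds for the original ensemble on $\Omega_{\mathcal U}$. There are only finitely many sets $\mathcal U$, so the claim follows. ∎

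**Proposition 4.2 (Cost of Unobserved Directions).** *We have $R_+\ge\sigma^2\tau_{2N_0}^2/(8N_0)$.*

*Proof.* Put $m=2N_0$. We may assume $\tau_m>0$, so $\mathbb R^D$ contains orthonormal vectors $e_0,\dots,e_m$. Divide $[0,1]$ into $m$ equal cells, and let $j(z)\in\{1,\dots,m\}$ index the cell containing $z_2$. Let every model equal
$$f(z)=\chi(z)\,\frac{\sigma e_0+\tau_me_{j(z)}}{\sqrt2}.$$
This function is centered, $|f|\le\sigma$, and $d_r(f)\le\tau_m$ for $r\ge1$. Also $d_r(f)=0$ for $r>m$. The ensemble therefore lies in $\mathcal E$.

We have $e_0^TVe_j=\sigma\tau_m/(2m)$ for every $j\ge1$. At least $m/2$ cells receive no high-fidelity run, and Proposition 4.1 gives $Te_j=0$ for each of them. Counting the entries $(0,j)$ and $(j,0)$,
$$\|T-V\|_F^2\ge m\Big(\frac{\sigma\tau_m}{2m}\Big)^2=\frac{\sigma^2\tau_m^2}{8N_0}.\qquad∎$$

### 4.2. Selection of Inputs

The estimator (3.2) uses low-fidelity outputs to choose its high-fidelity inputs. This is necessary for a uniform guarantee, even with one output.

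**Proposition 4.3 (Cost of Independent Inputs).** *If an unbiased PSD estimator runs $f_0$ at $N_0$ independent draws from the input law, then its worst-case MSE over $\mathcal E$ is at least $\sigma^4/(4N_0)$.*

*Proof.* Put $t=1/(2N_0)$, and let every model equal $\sigma t^{-1/4}\chi(z)\mathbf 1\{z_2\le t\}\,e$ for a unit vector $e$. This ensemble lies in $\mathcal E$, and $\|V\|_F^2=\sigma^4t$. With probability at least $1/2$, every observed high-fidelity output is zero. In that case $T=0$ by Proposition 4.1. ∎

Thus the convergence in Proposition 3.5, which holds for each fixed ensemble with $V\succ0$, cannot be made uniform under fourth-moment bounds alone.

### 4.3. Accuracy of the Low-Fidelity Models

The remaining bound uses Bakhvalov's random sign argument [4].

**Proposition 4.4 (Unconstrained Lower Bound).** *If $N_k\ge2N_{k-1}$ for all $k$, then every estimator has worst-case MSE at least $cR_{\rm lin}$ over $\mathcal E$.*

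*Proof.* Put $\delta_0=0$ and $b_k=(\delta_k-\delta_{k-1})/4$ for $1\le k\le K+1$. Let $h_k$ take independent uniform signs on $m_k=4N_{k-1}$ equal cells of $[0,1]$. For a unit vector $e$, set
$$f_j(z)=\chi(z)\Big(\frac{\sigma^2}2+\sigma\sum_{k>j}b_kh_k(z_2)\Big)^{1/2}e,\qquad0\le j\le K.$$
The quantity under the root lies in $[\sigma^2/4,3\sigma^2/4]$. Hence $|f_0|\le\sigma$ and $|f_0-f_j|\le\delta_j/4$, and every such ensemble lies in $\mathcal E$.

Let each run reveal all the signs on which its output depends. Signs of $h_k$ are revealed only by runs of $f_0,\dots,f_{k-1}$, one per run, and there are at most $2N_{k-1}$ such runs. Given everything revealed, at least $m_k/2$ signs of $h_k$ remain independent and uniform. Each enters $e^TVe$ with coefficient $\sigma b_k/m_k$. The MSE averaged over the signs is therefore at least
$$\sigma^2\sum_k\frac{b_k^2}{2m_k}=\frac{\sigma^2}8\|b\|_N^2,\qquad\text{where }\|x\|_N^2=\sum_{k=1}^{K+1}\frac{x_k^2}{N_{k-1}}.$$
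The growth condition gives $\|(\delta_{k-1})_k\|_N\le2^{-1/2}\|\delta\|_N$. Hence $4\|b\|_N\ge(1-2^{-1/2})\|\delta\|_N$. Since $R_{\rm lin}=\sigma^2\|\delta\|_N^2$, the claim follows. ∎

## 5. Applications

### 5.1. Multilevel Hierarchies

Suppose a run of $f_k$ costs at most $4^{-k}$ times a run of $f_0$. A hierarchy with geometrically decreasing costs has this property after skipping levels.

**Proposition 5.1 (Additive Cost in MLMC).** *Fix a budget as in Theorem 3.1. There is an unbiased PSD estimator with MSE at most $CR_{\rm lin}$ whose cost exceeds this budget by at most the cost of $CD\min\{K,\log_22D\}$ high-fidelity runs.*

*Proof.* Replace $N_k$ by $N_k+2^kn$, where $n$ is the second threshold in (3.1), rounded up. This preserves the growth condition and does not increase $R_{\rm lin}$. The added cost is at most that of $\sum_k2^{-k}n\le2n$ high-fidelity runs. Now apply (3.1). ∎

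The added number of runs is bounded independently of the tolerance and the number of levels. For fixed $D$, every cost bound derived from (2.3) therefore also holds, up to a constant, for an unbiased PSD estimator. This includes the usual MLMC complexity bounds [8, 13] under fourth-moment assumptions.

Field-valued outputs behave differently. In the setting of Theorem 3.1(c), an MSE of $\epsilon^2\sigma^4$ requires order $\epsilon^{-2/(1+2\beta)}$ high-fidelity runs, however accurate the coarse models are. By the allocation in the proof above, adding that many runs to a budget with $R_{\rm lin}\le\epsilon^2\sigma^4$ also suffices, up to constants.

### 5.2. Sensitivity Analysis

The total effect matrix of input $u$ is $\mathbb E[\phi_0\phi_0^T]$, where $z'$ is now obtained from $z$ by resampling only coordinate $u$. The proof of Proposition 3.4 uses only that the pairs are independent and identically distributed, and that $z$ and $z'$ each have the input law. It therefore gives unbiased PSD estimators of the total effects of vector-valued models, with the bound (3.3).

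No such result is possible for the main effects considered in [12].

**Proposition 5.2 (Main Effect Variances).** *For no finite budget is there a nonnegative estimator of $V_1=\operatorname{Var}[\mathbb E[f_0\mid z_1]]$ that is unbiased for all bounded scalar ensembles.*

*Proof.* Let every model equal $\chi$, so $V_1=1$. Divide the range of $z_2$ into $2N_0$ equal cells. For a set $\mathcal U$ of $N_0$ cells, let $\tilde f_0$ equal $\chi$ on these cells and $-\chi$ on the others. Its main effect is zero, so the estimator vanishes almost surely when $\tilde f_0$ replaces $f_0$.

On the original ensemble, the estimator therefore vanishes almost surely on the event that all high-fidelity inputs fall in $\mathcal U$. These finitely many events cover every run. The estimator thus has mean zero, which contradicts $V_1=1$. ∎

## 6. Conclusion

Multi-fidelity covariance estimation does not require a choice between unbiasedness and semidefiniteness. Both can be kept at the multilevel error rate once the number of high-fidelity runs is proportional to the effective number of outputs, and that many runs are necessary in the worst case.

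Two limitations remain. First, for general widths and unboundedly many models, the indices of $\tau$ in Theorem 3.1(b) differ by a factor of order $\min\{K,\log N_0\}$. We do not know whether this factor is needed. Second, our constant $\kappa$ is very large, so (3.2) establishes the attainable order of the error and is not yet a practical method. The estimator of Proposition 3.5 is simple to implement, but its accuracy guarantee is asymptotic. Sharper constants and numerical comparisons are left for future work.

## Appendix A. A Randomized Partial Coloring Result

Matrix partial colorings are constructed in [20, 26]. We also need control of their mean and covariance. The potential and the choice of subspace below follow [20].

**Lemma A.1.** *Let $m\ge96$ and $r\ge1$. Let $v_1,\dots,v_m\in\mathbb R^r$ satisfy $\sum_iv_iv_i^T\preceq I$, and let $\mathcal L\subset\mathbb R^m$ be a subspace of codimension at most $m/32$. There is a random $\xi\in[-1,1]^m\cap\mathcal L$, taking finitely many values, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T\preceq16I$. In every realization, at least $m/4$ coordinates equal $-1$, and*
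$$\Big\|\sum_i\xi_iv_iv_i^T\Big\|_{\rm op}\le4098\sqrt{2r/m}.$$

*Proof.* **The potential.** Put $A(\xi)=\sum_i\xi_iv_iv_i^T$ and $B(\xi)=\operatorname{diag}(A(\xi),-A(\xi))$. Define
$$\Psi(\xi)=\min_{u>\lambda_{\max}(B(\xi))}\Big\{u+\frac1m\operatorname{tr}\big(uI-B(\xi)\big)^{-1}\Big\}.$$
Then $\|A(\xi)\|_{\rm op}\le\Psi(\xi)$ and $\Psi(0)=2\sqrt{2r/m}$. At the minimizing $u$, the matrix $R=(uI-B(\xi))^{-1}=\operatorname{diag}(R_+,R_-)$ satisfies $\operatorname{tr}R^2=m$. Hence $\|R\|_{\rm op}\le\sqrt m$ and $\operatorname{tr}R\le\sqrt{2rm}$.

**The directions.** Start at $\xi=0$, and call a coordinate *free* if $|\xi_i|<1$. Stop when at most $m/4$ coordinates are free. Otherwise put
$$\mu_i=v_i^T(R_++R_-)v_i,\qquad\mu_i'=v_i^T(R_+^2+R_-^2)v_i .$$
These satisfy $\sum_i\mu_i\le\operatorname{tr}R$ and $\sum_i\mu_i'\le m$. The set $\mathcal J$ of free coordinates with $\mu_i\le32\operatorname{tr}R/m$ thus has at least $7m/32$ elements.

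On $\mathbb R^{\mathcal J}$, consider the nonnegative quadratic form
$$q(h)=\operatorname{tr}\big(RB(h)RB(h)R\big).$$
Its $i$th diagonal entry is $\sum_\pm(v_i^TR_\pm v_i)(v_i^TR_\pm^2v_i)\le\mu_i\mu_i'$, so its trace is at most $32\operatorname{tr}R$. At most $m/32$ of its eigenvalues therefore exceed $1024\operatorname{tr}R/m$.

Let $\mathcal W$ consist of the vectors $h\in\mathcal L\cap\mathbb R^{\mathcal J}$ that are orthogonal to the corresponding eigenvectors and satisfy
$$\sum_ih_i=0,\qquad h^T\xi=0,\qquad\operatorname{tr}\big(R^2B(h)\big)=0.$$
Then $\dim\mathcal W\ge5m/32-3\ge m/8$. Every unit vector $h\in\mathcal W$ has $q(h)\le1024\sqrt{2r/m}$.

**The step.** Choose $h$ uniformly from an orthonormal basis of $\mathcal W$, and put $\gamma=1/(2\sqrt m)$. Let $t_\pm>0$ be the largest $t\le\gamma$ with $\xi\pm th\in[-1,1]^m$. Move to $\xi+t_+h$ with probability $t_-/(t_++t_-)$, and to $\xi-t_-h$ otherwise. The increment has conditional mean zero and conditional covariance
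$$\mathbb E[t_+t_-hh^T]\preceq\frac{8\gamma^2}{m}I.$$

Since $h\perp\xi$, the quantity $|\xi|^2$ never decreases. Each step either raises it by $\gamma^2$ or fixes a new coordinate. The walk therefore stops within $m/\gamma^2+m\le2m/\gamma^2$ steps. It is a martingale, so its endpoint satisfies $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T\preceq16I$.

At the endpoint, let $m_\pm$ count the coordinates equal to $\pm1$. Then $m_++m_-\ge3m/4$, and $\sum_i\xi_i=0$ gives $m_+-m_-\le m/4$. Hence $m_-\ge m/4$.

**The norm.** For a step $th$, put $Z=tR^{1/2}B(h)R^{1/2}$. Since $\|B(h)\|_{\rm op}\le\max_i|h_i|\le1$, we have $\|Z\|_{\rm op}\le1/2$, and so $(I-Z)^{-1}\preceq I+Z+2Z^2$. Keeping the old value of $u$ gives
$$\Psi(\xi+th)-\Psi(\xi)\le\frac tm\operatorname{tr}\big(R^2B(h)\big)+\frac{2t^2}mq(h)\le\frac{2048\gamma^2}m\sqrt{2r/m}.$$
Summing over at most $2m/\gamma^2$ steps and adding $\Psi(0)$ proves the bound. ∎

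## Appendix B. Proof of Proposition 3.2

Take $\kappa=2^{18}$ and put $\ell_j=(8/7)^jn$. Start from $p=w$ and an index $j$ with $|\operatorname{supp}w|\le\ell_j$. We perform rounds $j,j-1,\dots,1$. Round $j$ reduces the bound on the support size from $\ell_j$ to $\ell_{j-1}$, while preserving $\sum_ip_i=1$ and $\bar\lambda=\sum_ip_i\lambda_i$.

**One round.** Let $\ell$ be the current support size. If $\ell\le\ell_{j-1}$, do nothing. Otherwise select the $m=\lceil\ell/2\rceil$ support points with the smallest values of $p_i\lambda_i$. Each satisfies
$$p_i\lambda_i\le2\bar\lambda/\ell\le2\bar\lambda/\ell_{j-1}.\tag{B.1}$$
Apply Lemma A.1 to the selected vectors $v_i=\sqrt{p_i}\,X(p)^{-1/2}x_i$, with the inverse taken on the range of $X(p)$. If $X(p)=0$, take $v_i=0\in\mathbb R$.

Define $\mathcal L$ by $\sum_i\xi_ip_i=\sum_i\xi_ip_i\lambda_i=0$. If $n\ge128r^2$, also impose $\sum_i\xi_iv_iv_i^T=0$, which adds at most $r^2$ constraints. In both cases the codimension is at most $n/64\le m/32$, and $m\ge96$. Replace each selected $p_i$ by $p_i(1+\xi_i)$.

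**Proof of (i).** The new weights are nonnegative, and their conditional mean equals the old weights. The new support has at most $\ell-m/4\le7\ell/8\le\ell_{j-1}$ points. After round $1$ it has at most $n$ points.

**Proof of (ii).** If $n\ge128r^2$, then $X(p)$ never changes. Otherwise, round $j$ leaves $X(p)$ between $1-\zeta_j$ and $1+\zeta_j$ times its previous value, where $\zeta_j=8196\sqrt{r/\ell_{j-1}}$. The sum of these tolerances satisfies
$$\zeta=\sum_j\zeta_j\le\frac{8196}{1-\sqrt{7/8}}\sqrt{r/n}\le\frac\varepsilon2.$$
The claim follows from $\prod_j(1-\zeta_j)\ge1-\zeta$ and $\prod_j(1+\zeta_j)\le e^\zeta\le1+2\zeta$.

**Proof of (iii).** The matrix $\sum_ip_iG_i$ is a martingale over the rounds. By $\mathbb E\xi\xi^T\preceq16I$ and (B.1), its increment in round $j$ has conditional second moment at most
$$16\sum_{i\ \rm selected}p_i^2\|G_i\|_F^2\le\frac{32\bar\lambda}{\ell_{j-1}}\sum_i\frac{p_i\|G_i\|_F^2}{\lambda_i}.$$
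Take expectations, using $\mathbb Ep=w$ at every round. Summing with $\sum_j1/\ell_{j-1}\le8/n$ proves (iii). ∎

## Appendix C. Proof of Proposition 3.4

It remains to prove unbiasedness and (3.3). Let $\mathcal F_k$ be generated by the pairs and by all random choices made before level $k$ is processed. Given the pairs, the procedure has finitely many outcomes, so all conditional expectations below exist.

**Unbiasedness.** Fix $k$, write $w=w^k$, and let $p$ be one of $w^{k-1},a,b$. Let $M$ be the matrix used to correct it: $M_a$ for $w^{k-1}$ and $b$, and $M_b$ for $a$. On an inactive level take $p=w^{k-1}$ and $M=I$. This agrees with $\Gamma_k=0$, because then $X(p)=X(w)$. Define
$$E(p)=Y(p)+M\big(X(w)-X(p)\big)M-Y(w)=\sum_i(p_i-w_i)G_i,$$
where $G_i=y_iy_i^T-Mx_ix_i^TM$. Given $\mathcal F_k$, the weights $p$ are independent of $M$. Hence $\mathbb E[E(p)\mid\mathcal F_k]=0$.

By (3.2),
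$$T_k-Y(w^k)=(1-\eta_k)\big(T_{k-1}-Y(w^{k-1})\big)+H_k,\tag{C.1}$$
where
$$H_k=(1-\eta_k)E(w^{k-1})+\tfrac12\eta_k\big(E(a)+E(b)\big).$$
The last term is absent on inactive levels. The numbers $\eta_k$ are deterministic, so induction gives $\mathbb E[T_k\mid\mathcal F_k]=Y(w^k)$. Since $T_K\succeq0$, it is integrable, and $\mathbb ET_K=\mathbb EY(w^K)=V$.

**Splitting the error.** The matrix $H_k$ is $\mathcal F_{k-1}$-measurable, so the two terms in (C.1) are orthogonal. Therefore
$$\mathbb E\|T_K-V\|_F^2\le\frac{4\sigma^4}{n_K}+\sum_{k=1}^K\mathbb E\|H_k\|_F^2.\tag{C.2}$$

**The error of one thinning.** Write $\langle g\rangle=\sum_iw_ig_i$, and let $n$ be the size parameter of $p$. Since $|Mx_i|\le|u_i|$, inequality (2.2) gives
$$\|G_i\|_F\le\|y_iy_i^T-u_iu_i^T\|_F+2|u_i|\,|u_i-Mx_i|.$$
We have $\langle\lambda\rangle\le2$, $\lambda_i\ge1$ and $|u_i|^2/\lambda_i\le\rho^2$. Proposition 3.2(iii) thus yields
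$$\mathbb E\big[\|E(p)\|_F^2\mid\mathcal F_k,M\big]\lesssim\frac1n\Big(\big\langle\|yy^T-uu^T\|_F^2\big\rangle+\rho^2\big\langle|u-Mx|^2\big\rangle\Big).\tag{C.3}$$

We bound the effects of shrinkage and compression separately. For $M=M_a$, the inequality $X(w)\preceq\frac43X(a)$ and Proposition 3.3 give
$$\big\langle|x-M_ax|^2\big\rangle=\operatorname{tr}\big((I-M_a)X(w)(I-M_a)\big)\le\frac43\sum_ia_i|x_i-y_i|^2.$$
The right side has conditional mean $\frac43\langle|x-y|^2\rangle$. The same holds for $M_b$, and the left side is zero for $M=I$. By the triangle inequality,
$$\mathbb E\big[\langle|u-Mx|^2\rangle\mid\mathcal F_k\big]\lesssim\langle|u-x|^2\rangle+\langle|u-y|^2\rangle.$$
Next let $P_*$ attain $d_{r_k}(f_0)$. The projector $P$ minimizes $\langle|(I-P)u|^2\rangle$ among projectors of rank at most $r_k$. Hence
$$\langle|u-x|^2\rangle\le\langle|(I-P_*)u|^2\rangle\le2\langle|u-y|^2\rangle+2\langle|(I-P_*)y|^2\rangle.$$
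Substituting into (C.3) gives
$$\mathbb E\|E(p)\|_F^2\lesssim\frac1n\,\mathbb E\Big[\big\langle\|yy^T-uu^T\|_F^2\big\rangle+\langle|u|^2\rangle\big\langle|u-y|^2+|(I-P_*)y|^2\big\rangle\Big].$$

Given the pairs, the mean of $w^k$ is uniform. Thus $\mathbb E\langle g\rangle=\mathbb Eg(\omega)$ for every fixed nonnegative function $g$ of a pair. Since $w^k$ is a probability vector, the Cauchy–Schwarz and Jensen inequalities give, for two such functions,
$$\mathbb E[\langle g\rangle\langle g'\rangle]\le\big(\mathbb Eg(\omega)^2\ \mathbb Eg'(\omega)^2\big)^{1/2}.$$
The $L^4$ norms of $\phi_0$ and $\phi_k$ are $O(\sigma)$. Those of $\phi_0-\phi_k$ and $(I-P_*)\phi_0$ are $O(\delta_k)$ and $O(\tau_{r_k})$. With (2.2), we conclude that
$$\mathbb E\|E(p)\|_F^2\lesssim\frac{\sigma^2(\delta_k^2+\tau_{r_k}^2)}{n}.$$

**Summing over levels.** For $p=w^{k-1}$ we have $n=n_{k-1}$. For $p\in\{a,b\}$ we have $n=16\kappa^2r_k$, and so $\eta_k^2/n=1/n_{k-1}$. Thus
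$$\mathbb E\|H_k\|_F^2\lesssim\frac{\sigma^2(\delta_k^2+\tau_{r_k}^2)}{n_{k-1}},$$
and (C.2) gives (3.3). ∎

## Appendix D. Proof of Theorem 3.1

**Part (a).** The lower bound is Proposition 4.4. By (2.3), the unbiased estimator $T_{\rm lin}$ with $n_k=\lfloor N_k/2\rfloor$ attains it. Projecting $T_{\rm lin}$ onto the PSD cone gives a PSD estimator and does not increase its Frobenius distance to $V$.

**Part (b).** The lower bound follows from Propositions 4.2 and 4.4. For the upper bound, put $c_0=1/(128\kappa^2)$. If $N_0<1/c_0$, then $\lfloor c_0N_0/L\rfloor=0$, and the MC estimator suffices because $\tau_0=\sigma$.

Otherwise take $n_0=\lfloor N_0/4\rfloor$ and $n_k=\lfloor N_k/2\rfloor$ for $k\ge1$. Then $n_{k-1}\ge N_{k-1}/8\ge2^{k-1}N_0/8$. Proposition 3.4 applies and respects the budget whenever
$$\max_kr_k\le c_0N_0,\qquad\sum_{k\ \rm active}r_k\le c_0N_0.\tag{D.1}$$
Choose $r_k=r=\lfloor c_0N_0/L\rfloor$. An active level has $n_{k-1}<128r^2$, which implies $2^k<2048c_0^2N_0\le N_0$. There are thus at most $L$ active levels, and (D.1) holds. The upper bound follows from (3.3) and $\sum_k1/N_{k-1}\le2/N_0$.

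**Part (c).** The lower bound follows from part (b). If $N_0<1/c_0$, the MC estimator again gives the upper bound. Otherwise keep the same $n_k$ and choose
$$r_k=\big\lfloor c_\beta N_0\,2^{-(k-1)/(4\beta)}\big\rfloor,\qquad c_\beta=c_0\big(1-2^{-1/(4\beta)}\big).$$
Then $\sum_kr_k\le c_0N_0$, so (D.1) holds. Moreover,
$$\sum_{k=1}^K\frac{\tau_{r_k}^2}{N_{k-1}}\le\frac{\sigma^2(c_\beta N_0)^{-2\beta}}{N_0}\sum_{k\ge1}2^{-(k-1)/2}.$$
The series converges, and (3.3) completes the proof. ∎
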